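\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtcolorbox{result}[1]{breakable,sharp corners,colback=black!3,colframe=black!55,boxrule=0.5pt,fonttitle=\bfseries,title={#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Etr}{\E_{\mathrm{tr}}}
\newcommand{\Ete}{\E_{\mathrm{test}}}
\newcommand{\Err}{\mathcal{E}_{\mathrm{ICL}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\hw}{\hat{\bm{w}}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
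\newcommand{\q}{\bm{q}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\vt}{\bm{\vartheta}}
\newcommand{\kt}{\bm{k}_{\mathrm{test}}}
\newcommand{\xt}{\bm{x}_{\mathrm{test}}}
\newcommand{\yt}{y_{\mathrm{test}}}
\newcommand{\bl}{\bar\lambda}

\title{In-Context Learning under Arbitrary Sequential Correlations:\\ Exact Error and the Limits of Effective Context Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural sequences have long-range correlations, but exact theories of in-context learning (ICL) by linear attention assume that tokens are independent or weakly correlated. \citet{seq} derived the ICL error for weak correlations and left open the strongly correlated case, in which the features of a prompt no longer concentrate. We prove a limiting formula for arbitrary correlations within the context and between context and query, at any context length. It needs no condition on the correlation kernel when the normalised ridge is positive, and it extends to vanishing ridge under explicit non-degeneracy conditions. Three consequences follow. First, the test error concentrates even when the correlation length is proportional to the context length, contrary to the earlier prediction. Second, the effective context length law extends far beyond weak correlations but has a sharp boundary: for power-law kernels, above the interpolation threshold, it holds exactly when the decay exponent is at least $1/2$. Third, when the query continues an exponentially correlated sequence whose correlation length diverges sublinearly, linear attention recovers at most half of the predictable variance.
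\end{abstract}

\section{Introduction}
In-context learning (ICL) lets a sequence model solve a new task from examples in its prompt \citep{brown}. Linear regression with linear attention is one of the few settings in which this ability can be quantified exactly. After a reduction of the parameters, pretraining becomes a ridge regression, and its test error can be computed in a high-dimensional limit \citep{zhang,lu}.

\citet{seq} brought sequential correlations into this model. Their Proposition 1 gives the ICL error when three summaries $k_0,k_1,k_2$ of the correlation kernel stay bounded, and it implies that a correlated prompt acts like a shorter independent one. The derivation is a cavity calculation whose error terms are not bounded, and it relies on concentration of quadratic forms in the features. They showed that this concentration fails for strong correlations, inferred that the test error then fails to concentrate as well, and left that regime open.

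In this work we remove the restriction on the correlations and give a complete proof. A strongly correlated prompt retains a small amount of randomness in the limit, described by four scalar random variables. Two of them set the variances of the symmetric and antisymmetric parts of its feature matrix. Pretraining gives each prompt a weight that depends on these variances, and the weight is in general dependent on the label to be predicted. Averaging over the weight gives a deterministic test error, stated in Theorem~\ref{thm:main}.

We draw three conclusions. First, the error concentrates when the correlation length is proportional to the context length, at a value given by a new formula. Second, the spectral condition that \citet{seq} found necessary for their method is sufficient for their effective context length law. Without it the law can fail, even if $k_2$ is bounded. Third, the gain from a correlated query has a short closed form under strong correlations, which shows how much of the available signal linear attention misses.

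\subsection*{Related Works}
We review the results that we extend and the methods on which the proof draws.

\paragraph{ICL in regression.} \citet{zhang} studied linear attention at the population level. The reduced model and the joint limit used here are due to \citet{lu}, who note that parts of their derivation are heuristic. We also borrow from them the device of reading off the test error as the derivative of a perturbed training problem. Later work treats task alignment \citep{align}, nonlinear teachers \citep{nonlin}, classification \citep{classif} and chain of thought \citep{cot}. The closest work is \citet{seq}, whose data model we adopt. We know of no later treatment of its strongly correlated regime.

\paragraph{Correlated and elliptical data.} \citet{atanasov} analysed ridge regression with correlated samples. Here the prompts are independent of one another, and correlations inside a prompt give its features random scales. The effect of a single random scale is known from elliptical models \citep{ek09,ek18}, and the first line of our Eq.~\eqref{eq:indep} has the form of the elliptical least-squares risk. Our general formula has two dependent scales, a dependent label and a finite set of tasks. The exponent $1/2$ in Section~\ref{sec:eff} is the classical threshold for quadratic functionals of long-memory Gaussian sequences \citep{rosenblatt,taqqu}.

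\paragraph{Random matrix methods.} Spectra of sample covariances of tensor products were studied by \citet{lytova} and \citet{tieplova}, and ridge regression with a variance profile by \citet{bigot}. General risk equivalents such as those of \citet{ms} assume concentration of quadratic forms. Our leave-one-out step and our contraction argument follow \citet{lc} and \citet{louart}. For stability we use the convexity of a log-determinant, familiar from \citet{barthe}. For vanishing ridge we use the small-ball method of \citet{km} and the distance identity behind the negative second moment formula of \citet{tv}.

\section{Theory and Data Setup}\label{sec:setup}
\textbf{In-context linear regression.} A prompt contains tokens $\x_1,\dots,\x_\ell\in\R^d$, stacked as the rows of $X$, their labels $\y=X\w+\bm\varepsilon$, and a query $\xt$. The target is $\yt=\xt^\top\w+\varepsilon_{\rm test}$. All noise variables are independent $\mathcal N(0,\rho)$, with $\rho\ge0$ fixed. For pretraining we draw $k$ tasks $\w_j\sim\mathcal N(0,I_d)$ once, and each of $n$ prompts picks one of them independently and uniformly. A test prompt has a fresh task $\w\sim\mathcal N(0,I_d)$.

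\textbf{Sequential correlations.} The tokens and the query are centred, jointly Gaussian and independent of the task, with covariance $K_{\rm query}\otimes I_d/d$, where
\[
K_{\rm query}=\begin{bmatrix}K&\kt\\ \kt^\top&1\end{bmatrix}\succeq0,\qquad \tr K=\ell .
\]
The eigenvalues of $K$ are $\sigma_1\ge\sigma_2\ge\cdots$. As in \citet{seq}, put $k_0=\|\kt\|^2$, $k_1=\kt^\top K\kt$ and $k_2=\tr(K^2)/\ell\ge1$. We impose no bound on these quantities.

\textbf{Reduced linear-attention predictor.} For $\Gamma\in\R^{d\times(d+1)}$ the prediction is $\hat y=\langle\Gamma,H\rangle$, with
\[
H=\xt\begin{bmatrix}\frac d\ell\,\y^\top X&\frac1\ell\,\y^\top\y\end{bmatrix},\qquad
\Gamma^*=\arg\min_\Gamma\ \frac1n\sum_{\mu=1}^n\big(\yt^\mu-\langle\Gamma,H^\mu\rangle\big)^2+\frac\lambda d\|\Gamma\|_F^2 .
\]
For $\lambda=0$ we take the minimiser of least norm. The ICL error $\Err(\Gamma)=\Ete(\yt-\hat y)^2$ is an average over a test prompt, so $\Err(\Gamma^*)$ is a random function of the pretraining data.

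\textbf{Prompt statistics.} Let $\alpha=\ell/d$ and
\[
\gamma_d=\frac{\alpha}{\alpha+k_2+\rho},\qquad \beta_d=\Big(1+\gamma_d\,\frac{k_1+\rho k_0}{\alpha^2}\Big)^{-1/2}.
\]
For a task with $\|\w\|^2=d$, the noiseless labels of context and query are $(\g,G)\sim\mathcal N(0,K_{\rm query})$, and $\y=\g+\bm\varepsilon$. Define
\begin{equation}\label{eq:stats}
U_d=\frac{\beta_d\sqrt{\gamma_d}}{\alpha}\,\kt^\top\y,\qquad
V_d=\frac{\gamma_d\,d}{\ell^2}\,\y^\top K\y,\qquad
W_d=\frac{\gamma_d\,d}{\ell^2}\,(\kt^\top\y)^2 .
\end{equation}
Then $\E U_d^2=1-\beta_d^2$ and $\E V_d=1-\gamma_d$. Since $\kt\kt^\top\preceq K$, we have $0\le W_d\le V_d$. The variable $V_d$ is a sum of independent $\chi_1^2$ variables with weights
\[
\nu_i=\gamma_d\,d\,\sigma_i(\sigma_i+\rho)/\ell^2 .
\]

\textbf{High-dimensional scaling.} We let $d\to\infty$ with $n/d^2\to\tau\in(0,\infty)$ and $k/d\to\kappa\in(0,\infty)$. The length $\ell\ge1$, the kernel and the ridge may depend on $d$. We suppose that
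\begin{equation}\label{eq:limits}
\gamma_d\to\gamma,\qquad\beta_d\to\beta,\qquad\gamma_d\lambda\to\bl\in[0,\infty),\qquad (G,U_d,V_d,W_d)\to(G,U,V,W)\ \text{in law}.
\end{equation}
This does not restrict the kernels. By tightness, every sequence with $\gamma_d\lambda$ bounded has a subsequence satisfying \eqref{eq:limits}. We treat three cases:
\begin{itemize}
\item[(i)] $\bl>0$;
\item[(ii)] $\bl=0$, $\tau>1$ and $\E[V-W]>0$;
\item[(iii)] $\bl=0$, $\tau<1$ and $\liminf_d\sum_{i\ge12}\nu_i>0$.
\end{itemize}
When $\ell=O(d)$, the last conditions in (ii) and (iii) can fail only if one eigenvalue, respectively eleven eigenvalues, carry asymptotically all of $\tr(K^2)$ along a subsequence. The number eleven has not been optimised.

\begin{result}{Deterministic error for arbitrary correlations}
In each of the cases (i)--(iii), $\Err(\Gamma^*)$ converges in probability to a constant. The constant depends on the correlations only through $\gamma$, $\beta$ and the law of $(G,U,V,W)$. Theorem~\ref{thm:main} in Appendix~\ref{app:formula} gives it in terms of a fixed-point equation for three scalars.
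\end{result}

In the next two sections we specialise to the scaling of \citet{seq}: $\alpha$ converges in $(0,\infty)$ and $\lambda\ge0$ is fixed. If $k_2\to\infty$, then $\gamma=\bl=0$, which is why cases (ii) and (iii) matter even for $\lambda>0$. The statements in these sections are proved in Appendix~\ref{app:cor}.

\section{Range of the effective context length}\label{sec:eff}
Take an independent query, $\kt=0$. We say that the \emph{effective length law} holds if the ICL error differs by $o_P(1)$ from that of the model with independent tokens and context length $\lceil\ell_{\rm eff}\rceil$, where
\[
\ell_{\rm eff}=\frac{1+\rho}{k_2+\rho}\,\ell .
\]
\citet{seq} obtained this law for $k_2=\Theta(1)$. Call a sequence of kernels \emph{diffuse} if $\tr(K^4)/\tr(K^2)^2\to0$. This is their necessary condition for concentration of quadratic forms.

\begin{result}{Effective context length and its correction}
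\begin{corollary}\label{cor:eff}
Let $\kt=0$ and $\tau\ne1$.
\begin{enumerate}
\item[(a)] The effective length law holds for diffuse kernels, whatever the growth of $k_2$.
\item[(b)] If $k_2\to\infty$ and $V_d\to V$ in law, then in probability
\begin{equation}\label{eq:indep}
\frac{\Err(\Gamma^*)}{1+\rho}\to
\begin{cases}
1+\chi,\quad\text{where }\ \E\dfrac1{1+\chi V}=1-\dfrac1\tau,&\text{if }\tau>1,\\[3mm]
1+\dfrac{\tau}{1-\tau}\,\E\dfrac1V,&\text{in case (iii)}.
\end{cases}
\end{equation}
Both values are strictly larger than their values at $V\equiv1$, unless the kernels are diffuse.
\item[(c)] If $\tau>1$ and $1\ll k_2\ll\ell$, the law holds if and only if the kernels are diffuse.
\end{enumerate}
\end{corollary}
\end{result}

Correlations therefore have two costs. They shorten each prompt, which $k_2$ measures. They also make pretraining prompts unequal in scale, and this cost depends on the whole law of $V$, hence on all the leading eigenvalues of $K$.

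Power-law kernels $K_{ab}=(1+|a-b|)^{-\theta}$, with $\theta>0$, show that the distinction occurs for stationary sequences. All of them have $k_2=o(\ell)$, but for $\tau>1$ the effective length law holds \emph{if and only if $\theta\ge1/2$}. Boundedness of $k_2$ is not enough either. The kernel
\begin{equation}\label{eq:spike}
K=(1-A/\sqrt\ell)\,I+(A/\sqrt\ell)\,\bm1\bm1^\top
\end{equation}
has $k_2\to1+A^2$, yet for $\tau>1$ it violates the law for every sufficiently large constant $A$. Proposition 1 of \citet{seq} should thus be read with diffuseness as an additional hypothesis.

\section{Gain from strong query correlations}\label{sec:query}
We now allow any $\kt$. The query and the summary $X^\top\y$ can then be partly aligned, and the symmetric and antisymmetric parts of their outer product have the different variances $V+W$ and $V-W$.

\begin{result}{ICL error under strong correlations}
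\begin{corollary}\label{cor:query}
Assume \eqref{eq:limits}, $k_2\to\infty$, $\tau>1$ and $\E[V-W]>0$. There are unique $\chi_+,\chi_->0$ such that
\[
V_\pm=\chi_\pm(V\pm W)\quad\text{and}\quad\delta=\frac1{1+V_++V_-}\quad\text{satisfy}\quad\E[\delta V_\pm]=\frac1{2\tau}.
\]
Put $\bm V=(V_+,V_-)^\top$, $\ t=\E[\delta GU]/\E[\delta(U^2+\beta^2V)]$ and $L=\rho+(G-tU)^2+\beta^2t^2V$. Then in probability
\begin{equation}\label{eq:strong}
\Err(\Gamma^*)\to\E L+\E[\delta^2L\bm V]^\top\Big(\frac{I_2}{2\tau}-\E[\delta^2\bm V\bm V^\top]\Big)^{-1}\E\bm V .
\end{equation}
For diffuse kernels this becomes
\begin{equation}\label{eq:gain}
\Err(\Gamma^*)=\frac{\tau}{\tau-1}\Big(1+\rho-\frac{k_0^2}{k_1+\rho k_0+\alpha k_2}\Big)+o_P(1).
\end{equation}
\end{corollary}
\end{result}

Task diversity $\kappa$ has dropped out. The only useful part of the prediction is $tU$, a kernel average of the context labels. To illustrate, take the exponential kernel $(K_{\rm query})_{ab}=e^{-|a-b|/\xi}$ for $a,b\le\ell+1$.

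\textbf{Subleading correlation length.} If $1\ll\xi\ll\ell$ and $\tau\ne1$, then
\begin{equation}\label{eq:half}
\Err(\Gamma^*)\to\Big(\rho+\frac12\Big)\frac{\max(\tau,1)}{|\tau-1|}.
\end{equation}
An independent query gives the same expression with $1$ in place of $\frac12$. By comparison, the plain average of the last $\lceil\sqrt\xi\rceil$ labels has error $\rho+o(1)$. Reduced linear attention therefore misses at least half of the predictable variance, however large $\tau$ is.

\textbf{Proportional correlation length.} Suppose $\ell/\xi\to T\in(0,\infty)$. Let $g$ be the centred Gaussian process with covariance $e^{-|s-s'|}$, and put $Y=\int_0^Te^{-s}g(s)\,ds$ and $Z=\iint_{[0,T]^2}e^{-2|s-s'|}\,ds\,ds'$. Then $\gamma=\beta=0$ and
\begin{equation}\label{eq:ou}
G=g(0),\qquad U=\frac{Y}{\sqrt{\E Y^2}},\qquad V=\frac1Z\iint_{[0,T]^2}e^{-|s-s'|}g(s)g(s')\,ds\,ds',\qquad W=\frac{Y^2}Z .
\end{equation}
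The ICL error converges to a constant for every $\tau\neq1$, given by \eqref{eq:strong} when $\tau>1$. The norm of each feature vector does fluctuate in this regime, as shown in Appendix D of \citet{seq}. These fluctuations average out over the $n$ prompts, so the conclusion drawn there about the test error does not hold.

\section{Conclusion}
The ICL error of reduced linear attention has a deterministic limit across weak, intermediate and proportional correlations, and one formula describes all three. It locates the boundary of the effective context length law and quantifies the gain from a correlated query. Our results are asymptotic and concern isotropic Gaussian tokens and tasks. At vanishing normalised ridge they leave out the threshold $\tau=1$ and the degenerate cases excluded by (ii) and (iii). Whether pretrained softmax attention closes the gap in \eqref{eq:half} is not addressed here.

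\appendix
\section{Detailed setup}\label{app:setup}
\paragraph{Notation and standard facts.} The constants $c,C>0$ do not depend on $d$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm. The symbol $\Etr$ averages over one pretraining prompt with the $k$ tasks fixed. We use the following inequalities \citep{janson,blm}.
\begin{itemize}
\item \emph{Hypercontractivity.} A polynomial $Z$ of degree $j$ in Gaussian variables has $\|Z\|_p\le(p-1)^{j/2}\|Z\|_2$ for $p\ge2$.
\item \emph{Poincar\'e.} A smooth function of a standard Gaussian vector has $\Var Z\le\E\|\nabla Z\|^2$.
\item \emph{Efron--Stein.} A function of independent samples has $\Var Z\le\sum_\mu\E(Z-Z_\mu)^2$ whenever $Z_\mu$ does not depend on sample $\mu$.
\item \emph{Symmetrisation and contraction.} Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, let $\h_\mu$ be i.i.d., and let $\varsigma_\mu$ be independent random signs. Then $\E\sup_{\bm a\in\mathcal T}|\sum_\mu(\phi(\bm a^\top\h_\mu)-\E\phi(\bm a^\top\h_\mu))|\le4\E\sup_{\bm a\in\mathcal T}|\sum_\mu\varsigma_\mu\bm a^\top\h_\mu|$.
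\end{itemize}

\paragraph{The tasks.} Let $R=\frac1k\sum_j\w_j\w_j^\top$. The spectral distribution of $R$ converges to the Marchenko--Pastur law with ratio $1/\kappa$ and mean one, and $\|R\|\to(1+\kappa^{-1/2})^2$ \citep{bs}. Brackets $\langle\cdot\rangle$ with one argument denote the average over independent $r,r'$ with this law. Also $\max_j|\|\w_j\|^2/d-1|\to0$, and for every continuous $\varphi$ on $[0,\infty)$,
\begin{equation}\label{eq:tasks}
\frac1k\sum_{j}\Big(\frac1d\w_j^\top\varphi(R)\w_j-\langle r\varphi\rangle\Big)^2\to0 .
\end{equation}
To see \eqref{eq:tasks}, take first $\varphi(r)=1/(r+c)$. By the Sherman--Morrison formula, the quadratic form equals $x_j/(1+x_jd/k)$, where $x_j=\frac1d\w_j^\top(R-\w_j\w_j^\top/k+c)^{-1}\w_j\to\langle\varphi\rangle$ in $L^2$. It thus converges to a constant, which must be $\langle r\varphi\rangle$ because the average over $j$ is $\frac1d\tr R\varphi(R)$. These functions, for rational $c>0$, span a dense subspace of $C[0,C]$, which gives the general case.

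These limits hold in probability, hence almost surely along a subsequence of any subsequence. Since we prove convergence in probability, we may treat the tasks as deterministic vectors with these properties.

\paragraph{One prompt.} For a task $\w$, put $s=\|\w\|/\sqrt d$, $\hw=\w/\|\w\|$ and $P=I-\hw\hw^\top$. Let $\g=\sqrt d\,X\hw$ and $G=\sqrt d\,\xt^\top\hw$, so that $\y=s\g+\bm\varepsilon$ and $\yt=sG+\varepsilon_{\rm test}$. Define $U_d,V_d,W_d$ by \eqref{eq:stats} with this $\y$, and set
\[
\omega=(\w,\g,G,\bm\varepsilon),\qquad m=\frac{\|\y\|^2}\ell,\qquad a=\sqrt{\gamma_dd}\,\Big(\frac{\g^\top\y}{\ell}-s\Big),\qquad \eta=\frac{\sqrt{\gamma_dd}}\ell\,\kt^\top\y .
\]
Thus $\eta^2=W_d$ and $U_d=\beta_d\sqrt d\,\eta$. The components of the tokens orthogonal to $\hw$ are independent of $\omega$. Computing their covariances given $\omega$, we may write
\begin{equation}\label{eq:rep}
\q:=\sqrt d\,\xt=G\hw+P\z,\qquad
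\bu:=\sqrt{\gamma_d}\,\frac d\ell X^\top\y=\sqrt{\gamma_d}\,\w+a\hw+P\bz,
\end{equation}
where $\bz=\eta\z+\sqrt{V_d-W_d}\,\z'$, and $\z,\z'\sim\mathcal N(0,I_d)$ are independent of each other and of $\omega$.

Given $\w$, the variable $a$ is centred with variance $\gamma_d(2s^2k_2+\rho)/\alpha\le2(1+s^2)$. Likewise $\E[V_d|\w]$ and $\E[U_d^2|\w]$ are at most $1+s^2$, and $\E[m|\w]=s^2+\rho$. A nonnegative Gaussian quadratic form $Z$ has $\E Z^2\le3(\E Z)^2$. By hypercontractivity, $G,U_d,V_d,W_d,m,a$ therefore have conditional $L^p$ norms at most $C_p(1+s^2)$, \emph{for every kernel}. Replacing $s$ by $1$ changes $U_d$, $\eta$ and $\sqrt{V_d}$ by at most $C_p|s-1|$ in conditional $L^p$. Hence the convergence in law in \eqref{eq:limits} holds, with all moments, conditionally on any sequence of tasks with $s\to1$. In particular it is uniform over the pretraining tasks.

\paragraph{Coordinates.} The trace of $\q\bu^\top$ can be much larger than its other components, so we scale it separately. Write
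\[
\Gamma=\sqrt d\,\begin{bmatrix}\sqrt{\gamma_d}\,\Theta&\bb\end{bmatrix},\qquad \Theta=B+\frac{t\beta_d}{\sqrt d}I,\qquad \tr B=0 .
\]
Put $\vt=(B,\bb)$ and $\vt^+=(B,\bb,t)$, with their Euclidean norms. Then
\[
\hat y=\q^\top\Theta\bu+m\,\q^\top\bb=\h^\top\vt+tf,\qquad \h=\Big(\q\bu^\top-\frac{\q^\top\bu}dI,\ m\q\Big),\qquad f=\frac{\beta_d\,\q^\top\bu}{\sqrt d}.
\]
We write $\h^+=(\h,f)$. The ridge penalty becomes $\gamma_d\lambda\|\Theta\|_F^2+\lambda\|\bb\|^2$.

\section{Population loss}\label{app:pop}
We approximate the prediction by one whose conditional loss is explicit. The following lemma is proved in Appendix~\ref{app:popproof}.

\begin{lemma}\label{lem:pop}
Let $\bv=\sqrt{\gamma_d}\,\Theta\w+m\bb$ and $\tilde y=\q^\top\bv+\z^\top\Theta\bz$. Then
\begin{equation}\label{eq:condloss}
\E[(\yt-\tilde y)^2|\omega]=\rho+\big((s-\hw^\top\bv)G-tU_d\big)^2+\|P\bv\|^2+V_d\|\Theta\|_F^2+W_d\tr(\Theta^2).
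\end{equation}
Deleting the displayed $\rho$ and $s$ gives $\E[\tilde y^2|\omega]$. Moreover,
\begin{equation}\label{eq:surr}
\E[(\hat y-\tilde y)^2|\w]\le C(1+s^2)^2\big(\|\Theta\hw\|^2+\|\Theta^\top\hw\|^2\big).
\end{equation}
Under both $\Etr$ and $\Ete$,
\begin{equation}\label{eq:bounded}
\E(\hat y-\tilde y)^2\le C\|\vt^+\|^2/d,\qquad \E\hat y^2\le C\|\vt^+\|^2 .
\end{equation}
For each pretraining task,
\begin{equation}\label{eq:moments}
\E[|\hat y|^p\,|\w]^{1/p}\le C_p\big(\|\vt^+\|+\|\Theta\w\|\big).
\end{equation}
\end{lemma}

\section{Quadratic forms under strong correlations}\label{app:quad}
Quadratic forms in $\h$ do not concentrate around a constant, but they do concentrate given $\omega$. Define an operator on $\R^{d\times d}$ by
\[
\cS_\omega B=\gamma_dB\w\w^\top+V_dB+W_dB^\top .
\]
It satisfies $\cS_\omega\succeq V_d-W_d$. Operators on subspaces of $\R^{d\times(d+1)}$ are always extended by zero. The next lemma is also proved in Appendix~\ref{app:popproof}.

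\begin{lemma}\label{lem:quad}
For a pretraining prompt, $\|\h\|/d$ is bounded in every $L^p$. For every deterministic symmetric $A$ with $\|A\|\le1$,
\[
\big\|\h^\top A\h-\E[\h^\top A\h|\omega]\big\|_p\le C_pd^{3/2}.
\]
If $A$ acts only on $\R^{d\times d}$, then also $\big\|\E[\h^\top A\h|\omega]-\tr(A\cS_\omega)\big\|_p\le C_pd^{3/2}$.
\end{lemma}

\section{Asymptotic formula for ICL error under arbitrary correlations}\label{app:formula}
Fix $\bl>0$. In this appendix $\E$ averages over $(G,U,V,W)$, and $\langle\cdot\rangle$ over the Marchenko--Pastur variables $r,r'$. Let
\[
S=\begin{bmatrix}\gamma r+V&W\\W&\gamma r'+V\end{bmatrix},\qquad S_{\rm test}=\begin{bmatrix}1&\E W\\\E W&1\end{bmatrix}.
\]
For a small real parameter $\pi$, the \emph{prompt weight} $\delta_\pi=\delta_\pi(V,W)\in(0,1]$ is the unique solution of
\begin{equation}\label{eq:fp}
\frac1{\delta_\pi}=1+\frac1{2\tau}\big\langle\tr(SM^{-1})\big\rangle,\qquad M=\E[\delta_\pi S]+\bl I+\pi S_{\rm test}.
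\end{equation}
This is an equation for the three numbers $\E\delta_\pi$, $\E[\delta_\pi V]$ and $\E[\delta_\pi W]$. Write $\delta=\delta_0$ and $\dot\delta=\partial_\pi\delta_\pi|_{\pi=0}$.

For a square-integrable function $\varphi(r)$ and a number $t$ with $\langle\varphi\rangle=\beta t$, define
\begin{equation}\label{eq:L}
L(\varphi,t)=\rho+\big((1-\Phi)G-tU\big)^2+\gamma\langle\bar r\varphi^2\rangle-\Phi^2+(V+W)\langle\varphi^2\rangle,\qquad \Phi=\sqrt\gamma\,\langle\bar r\varphi\rangle .
\end{equation}
We call this $L_{\rm tr}$ when $\bar r=r$, and $L_{\rm test}$ when $\bar r=1$. Let $(\varphi_*,t_*)$ be the unique minimiser of the quadratic functional $\E[\delta L_{\rm tr}]+\bl\langle\varphi^2\rangle$ subject to $\langle\varphi\rangle=\beta t$. The function $\varphi_*$ is a ratio of two affine functions of $r$, determined by the linear condition \eqref{eq:lagrange} below. Set
\begin{equation}\label{eq:main}
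e(\bl)=\E\big[L_{\rm test}(\varphi_*,t_*)\big]+\E\big[\dot\delta\,L_{\rm tr}(\varphi_*,t_*)\big].
\end{equation}

\begin{theorem}\label{thm:main}
Let $n/d^2\to\tau\in(0,\infty)$ and $k/d\to\kappa\in(0,\infty)$. Consider any context lengths, kernels $K_{\rm query}$ and ridges satisfying \eqref{eq:limits}.

In case (i), $\Err(\Gamma^*)\to e(\bl)$ in probability.

In cases (ii) and (iii), the limit $e(0^+)$ exists and is finite, and $\Err(\Gamma^*)\to e(0^+)$ in probability.
\end{theorem}

\noindent\textbf{Remark (weak correlations).} Suppose the kernels are diffuse, and $\alpha>0$, $k_0$, $k_1$, $k_2$ tend to constants. Then $V=1-\gamma$ and $W=0$ (Appendix~\ref{app:cor}), so $\delta$ is a constant. With $\psi=\sqrt\gamma\varphi$, $\phi_1=(k_1+\rho k_0)/\alpha^2$ and $\phi_2=k_0/\alpha$,
\[
\E L=1+\rho-2\langle(\bar r+\phi_2)\psi\rangle+\Big\langle\Big(\bar r+\frac{k_2+\rho}\alpha\Big)\psi^2\Big\rangle+\phi_1\langle\psi\rangle^2+2\phi_2\langle\psi\rangle\langle\bar r\psi\rangle .
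\]
Eq.~\eqref{eq:main} is then the expression reached in the derivation of Proposition 1 of \citet{seq}. Their effective ridge is $\lambda/\delta$, their constant $c$ is $-\dot\delta$, and the square block of their $\Gamma_{\rm de}$ corresponds to $\sqrt\gamma\,\varphi_*(R)$.

\section{Proofs of Population Averages}\label{app:popproof}
\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Since $\eta\tr\Theta=tU_d$,
\[
\tilde y=(G\,\hw^\top\bv+tU_d)+\z^\top P\bv+\eta(\z^\top\Theta\z-\tr\Theta)+\sqrt{V_d-W_d}\ \z^\top\Theta\z' .
\]
Given $\omega$, the first term is constant and the other three are centred and uncorrelated. Their variances are $\|P\bv\|^2$, $W_d(\|\Theta\|_F^2+\tr\Theta^2)$ and $(V_d-W_d)\|\Theta\|_F^2$. This proves \eqref{eq:condloss}. By \eqref{eq:rep},
\[
\hat y-\tilde y=(a-\hw^\top\bz)\,\q^\top\Theta\hw+(G-\hw^\top\z)\,\hw^\top\Theta\bz ,
\]
and Cauchy--Schwarz gives \eqref{eq:surr}. Both task distributions have $\E\w\w^\top\preceq C$ and $\E[(1+s^2)^2\hw\hw^\top]\preceq C/d$. Together with $\|\Theta\|_F\le\|\vt^+\|$, this gives \eqref{eq:bounded}. For a pretraining task $s$ is bounded, so the same computations give \eqref{eq:moments} for $p=2$. Given $\w$, the prediction is a cubic polynomial in Gaussian variables, and hypercontractivity gives all $p$.
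\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
All orders in this proof hold in every $L^p$. By \eqref{eq:rep}, $\|\q\|$ and $\|\bu\|$ are $O(\sqrt d)$, so $\|\h\|=O(d)$. The Jacobian of $\h$ in $(\z,\z')$ has norm at most $\|\bu\|+\sqrt{V_d}\|\q\|+m=O(\sqrt d)$. Poincar\'e's inequality gives $\Var(\h^\top A\h|\omega)=O(d^3)$. Given $\omega$, the form is a polynomial of degree four in $(\z,\z')$, so hypercontractivity gives the first bound.

The matrix component of $\h$ differs from $\h_0=\z(\sqrt{\gamma_d}\w+\bz)^\top-\eta I$ by $O(\sqrt d)$ in Frobenius norm. Thus $\h^\top A\h-\h_0^\top A\h_0=O(d^{3/2})$. The variance computation in the previous proof gives $\E[\langle B,\h_0\rangle^2|\omega]=\langle B,\cS_\omega B\rangle$ for all $B\in\R^{d\times d}$, which proves the second bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We add $\pi\Err$ to the training objective, find the limit of its minimum, and differentiate in $\pi$. In Sections~\ref{sec:weight} and~\ref{sec:value} we allow the slightly more general penalty
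\begin{equation}\label{eq:pen}
\lambda_1\|\Theta\|_F^2+\lambda_2\|\bb\|^2,\qquad \lambda_1\to\bl>0,\quad\lambda_2\ge\lambda_1 .
\end{equation}
This includes case (i). Section~\ref{sec:ridgeless} then removes the ridge.

\subsection{The formula is well defined}\label{sec:well}
Let $|\pi|\le\bl/4$. For a weight $\delta\in(0,1]$, form $M$ as in \eqref{eq:fp} and put $\chi[\delta]=\frac1{2\tau}\langle\tr SM^{-1}\rangle$. We have $S\succeq0$, $\bl/2\preceq M\preceq C$ and $\E[\delta S]\preceq(1-c)M$. In particular $1+\chi[\delta]\asymp1+V$.

Consider the map $\log\delta\mapsto-\log(1+\chi[\delta])$ on the nonpositive functions at bounded distance from $-\log(1+V)$. This set is convex, and complete in the supremum distance. The derivative of the map in a direction $D$ satisfies
\[
\frac{\big|\langle\tr SM^{-1}\E[D\delta S]M^{-1}\rangle\big|}{2\tau(1+\chi[\delta])}\le(1-c)\|D\|_\infty .
\]
The map is thus a contraction, and \eqref{eq:fp} has a unique solution. By the implicit function theorem, $\log\delta_\pi$ is $C^1$ in $\pi$ for the supremum norm.

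On the Hilbert space $\{(\varphi,t):\langle\varphi\rangle=\beta t\}$ define
\[
J_\pi(\varphi,t)=\E[\delta_\pi L_{\rm tr}]+\bl\langle\varphi^2\rangle+\pi\E L_{\rm test}.
\]
Since $\langle r\rangle=1$, we have $\gamma\langle r\varphi^2\rangle\ge\Phi^2$. The quadratic part of $J_0$ is therefore at least $\bl\langle\varphi^2\rangle+\E[\delta(\Phi G+tU)^2]$. This is coercive: if $\beta>0$ then $t^2\le\langle\varphi^2\rangle/\beta^2$, and if $\beta=0$ then $\E U^2=1$, so $\E[\delta U^2]>0$. Coercivity persists for small $|\pi|$. Hence $F_\pi(t)=\min_\varphi J_\pi$ is a quadratic polynomial in $t$ with positive leading coefficient. Its minimum $F_\pi$ is $C^1$ in $\pi$, and stationarity at the minimiser gives
\begin{equation}\label{eq:envelope}
\partial_\pi F_\pi|_{\pi=0}=e(\bl).
\end{equation}

For a weight $\delta$, half the gradient of $\E[\delta L]$ in $\varphi$ is the function
\begin{equation}\label{eq:grad}
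\psi(r)=\big(\gamma\bar r\,\E\delta+\E[\delta(V+W)]\big)\varphi(r)-\sqrt\gamma\,\bar r\,\E\Big[\delta\Big(\Phi+\big((1-\Phi)G-tU\big)G\Big)\Big].
\end{equation}
Write $\psi_{\rm tr}$ for $(\bar r,\delta)=(r,\delta_\pi)$ and $\psi_{\rm test}$ for $(\bar r,\delta)=(1,1)$. For fixed $t$, the minimising $\varphi$ satisfies
\begin{equation}\label{eq:lagrange}
\psi_{\rm tr}+\bl\varphi+\pi\psi_{\rm test}=\text{constant}.
\end{equation}
So $\varphi$ is a ratio of affine functions, with denominator at least $\bl/2$ on $[0,\infty)$. We use this expression for all $r\ge0$. Then $\varphi$ is bounded and continuous, and \eqref{eq:lagrange} holds for all $r\ge0$.

\subsection{Ridge regression with random weights}
In this subsection $(\h_\mu,y_\mu,\omega_\mu)_{\mu\le n}$ are i.i.d.\ copies of a general triple $(\h,y,\omega)$, where $\h$ has dimension $O(n)$. Let $\Lambda\succeq cI$ be deterministic, and let $\Sigma_\omega=\E[\h\h^\top|\omega]$. For a weight $\delta(\omega)\in(0,1]$ put
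\[
Q=\Big(\frac1n\sum_\mu\h_\mu\h_\mu^\top+\Lambda\Big)^{-1},\qquad Q_\delta=\big(\E[\delta\Sigma_\omega]+\Lambda\big)^{-1},\qquad
\operatorname{res}(\delta)=\delta\Big(1+\frac1n\tr\Sigma_\omega Q_\delta\Big)-1 .
\]

\begin{lemma}\label{lem:ridge}
Assume the following.
\begin{enumerate}
\item[(H1)] $\|\E\h\h^\top\|=O(1)$ and $\sup_{\|\bm a\|=1}\E(\bm a^\top\h)^4=o(n)$. Also $y$ and $\|\h\|^2/n$ are bounded in every $L^p$.
\item[(H2)] $\sup_{\|A\|\le1}\E\Var(\h^\top A\h|\omega)=o(n^2)$.
\item[(H3)] $\bar\delta$ is a weight with $\|\log\bar\delta\|_4=O(1)$ and $\operatorname{res}(\bar\delta)\to0$ in probability.
\end{enumerate}
Then $\frac1n\tr(\E Q-Q_{\bar\delta})\to0$. If $\bc$ is deterministic and $\|\bc-\E[\bar\delta y\h]\|\to0$, then in probability
\begin{equation}\label{eq:value}
\min_{\vt}\Big\{\frac1n\sum_\mu(y_\mu-\h_\mu^\top\vt)^2+\vt^\top\Lambda\vt+2\bc^\top\vt\Big\}-\E[\bar\delta y^2]\to0 .
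\end{equation}
\end{lemma}

\begin{proof}
Let $(\h,y,\omega)$ be the first sample, and let a subscript ``$-$'' denote its removal, keeping the factor $1/n$. With $\hat\delta=(1+\h^\top Q_-\h/n)^{-1}$,
\[
Q\h=\hat\delta Q_-\h,\qquad Q_--Q=\frac{\hat\delta}nQ_-\h\h^\top Q_-,\qquad\|\E Q_--\E Q\|=O(1/n).
\]

\emph{Step 1: $\hat\delta$ is nearly a function of $\omega$.} Let $A\succeq0$ be deterministic. Removing a further sample $\h'$ changes $\tr AQ_-$ by at most $\h'^\top A'\h'/n$, where $A'\succeq0$ is independent of $\h'$ and $\tr A'\le C\tr A$. Diagonalise $A'$ and use (H1) with Minkowski's inequality. The change then has second moment $o(1/n)(\tr A)^2$, and Efron--Stein gives $\Var(\tr AQ_-)=o(1)(\tr A)^2$. We apply this with $A=\Sigma_\omega$, conditionally on $\omega$, and use (H2). The result is
\[
\|\hat\delta-\delta_*\|_2\to0,\qquad\text{where }\ \delta_*=\Big(1+\frac1n\tr\Sigma_\omega\E Q_-\Big)^{-1}.
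\]

\emph{Step 2: $\delta_*$ has a small residual.} For any weight $\delta$, the resolvent identity gives
\begin{equation}\label{eq:resid}
\E Q-Q_\delta=\E\big[(\delta-\hat\delta)Q_-\h\h^\top\big]Q_\delta+\E[Q-Q_-]\,\E[\delta\Sigma_\omega]\,Q_\delta .
\end{equation}
The last term has norm $O(1/n)$. If $\omega'$ is an independent copy of $\omega$, then $\E|\bm a^\top\Sigma_{\omega'}\bm a'|\le C\|\bm a\|\|\bm a'\|$ for fixed vectors, by Cauchy--Schwarz and (H1). Hence
\[
\frac1n\E\big|\tr\Sigma_{\omega'}(\E Q_--Q_{\delta_*})\big|\le C\,\E\big[|\delta_*-\hat\delta|\,\|\h\|^2/n\big]+O(1/n)\to0 .
\]
Residuals are bounded in every $L^p$. So both $\operatorname{res}(\delta_*)$ and $\operatorname{res}(\bar\delta)$ tend to zero in $L^2$.

\emph{Step 3: stability.} Let $D=\log\delta_*-\log\bar\delta$, which is bounded in $L^4$. For $x\in[0,1]$ let $N(x)=\E[\bar\delta e^{xD}\Sigma_\omega]+\Lambda$. The block matrix $\left[\begin{smallmatrix}N&N'\\N'&N''\end{smallmatrix}\right]$ is positive semidefinite, so $N''\succeq N'N^{-1}N'$. Thus $\log\det N(x)$ is convex. Comparing its derivatives at $1$ and at $0$ gives
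\[
\E\big[D\big(1-\delta_*+\operatorname{res}(\delta_*)\big)\big]\ge\E\big[D\big(1-\bar\delta+\operatorname{res}(\bar\delta)\big)\big].
\]
Both weights are at most one, so
\[
\E(\delta_*-\bar\delta)^2\le\E[D(\delta_*-\bar\delta)]\le\|D\|_2\,\|\operatorname{res}(\delta_*)-\operatorname{res}(\bar\delta)\|_2\to0 .
\]
Therefore $\hat\delta-\bar\delta\to0$ in every $L^p$. The trace of \eqref{eq:resid} with $\delta=\bar\delta$ gives the first claim.

\emph{Step 4: the minimum.} Let $Z$ be the minimum in \eqref{eq:value}, attained at $\hat\vt=Q(\frac1n\sum_\mu y_\mu\h_\mu-\bc)$. The vector $\bc$ is bounded by (H1). Comparison with $\vt=0$ gives $\|\hat\vt\|^2\le C(1+\frac1n\sum_\mu y_\mu^2)$, and the same holds for $\hat\vt_-$. The leave-one-out identities are
\[
y-\h^\top\hat\vt=\hat\delta(y-\h^\top\hat\vt_-),\qquad \hat\vt-\hat\vt_-=\frac{\hat\delta}nQ_-\h\,(y-\h^\top\hat\vt_-).
\]
By Step 3 and (H1), with errors measured in Euclidean norm,
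\[
\E\hat\vt=\E[\hat\delta yQ_-\h]-\E[Q]\bc=\E[Q_-]\big(\E[\bar\delta y\h]-\bc\big)+o(1)=o(1).
\]
The second identity then gives $\E\hat\vt_-=o(1)$. Since $Z=\frac1n\sum_\mu y_\mu(y_\mu-\h_\mu^\top\hat\vt)+\bc^\top\hat\vt$,
\[
\E Z=\E[\bar\delta y^2]-\E[\bar\delta y\h]^\top\E\hat\vt_-+o(1)=\E[\bar\delta y^2]+o(1).
\]
Finally $0\le Z-Z_-\le(y-\h^\top\hat\vt_-)^2/n$. By Efron--Stein and (H1), $\Var Z\le\frac1n\E(y-\h^\top\hat\vt_-)^4\to0$.
\end{proof}

\subsection{Identifying the weight}\label{sec:weight}
We apply Lemma~\ref{lem:ridge} to the pretraining features $\h$, with
\[
\vt^\top\Lambda\vt=\lambda_1\|B\|_F^2+\lambda_2\|\bb\|^2+\pi\,\Ete(\h^\top\vt)^2 .
\]
For small $|\pi|$, \eqref{eq:bounded} gives $\Lambda\succeq cI$. By \eqref{eq:moments}, $\Etr(\h^\top\vt)^4\le Cd\|\vt\|^4$. Together with \eqref{eq:bounded} and Lemma~\ref{lem:quad}, this proves (H2) and the conditions on $\h$ in (H1).

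The right side of \eqref{eq:fp} is an affine function of $(V,W)$, and it is at least one on $\{0\le W\le V\}$. We may therefore set $\bar\delta=\delta_\pi(V_d,W_d)$, and $\log\bar\delta$ is bounded in $L^4$. It remains to bound the residual. Define an operator on $\R^{d\times d}$ by
\[
\cA B=a_1BR+a_2B+a_3B^\top,\qquad a_1=\gamma\E\delta_\pi,\quad a_2=\E[\delta_\pi V]+\bl+\pi,\quad a_3=\E[\delta_\pi W]+\pi\E W .
\]
Then $\cA\succeq a_2-|a_3|\ge\bl/2$. Let $\mathcal N$ be the space of pairs $(B,0)$ with $\tr B=0$ and $\w_j^\top B\w_j=0$ for all $j$. Its codimension is $O(d)$. For $\bb=0$ and $t=0$, Lemma~\ref{lem:pop} gives
\[
\E[\tilde y^2|\omega]=\langle B,\cS_\omega B\rangle+\gamma_d(G^2-1)(\hw^\top B\w)^2 .
\]
The last term vanishes on $\mathcal N$ for pretraining prompts, and it has mean zero for test prompts. By \eqref{eq:bounded}, the compressions of $Q_{\bar\delta}^{-1}$ and $\cA$ to $\mathcal N$ thus differ by $o(1)$ in operator norm.

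By block inversion, the inverse of an operator $\succeq cI$ differs from the inverse of its compression to $\mathcal N$ by an operator of rank $O(d)$ and norm at most $1/c$. Hence $\Delta=Q_{\bar\delta}-\cA^{-1}$ satisfies
\begin{equation}\label{eq:nuclear}
\tr|\Delta|=o(n),\qquad \Etr|\tr\Sigma_\omega\Delta|\le\tr\big(\Etr[\h\h^\top]\,|\Delta|\big)=o(n).
\end{equation}
With Lemma~\ref{lem:quad}, this gives $\frac1n\tr\Sigma_\omega Q_{\bar\delta}=\frac1n\tr\cS_\omega\cA^{-1}+o_P(1)$.

Let $R$ have eigenpairs $(r_i,\bm e_i)$, and put $D(r)=a_1r+a_2$ and $D_i=D(r_i)$. In this basis,
\[
(\cA^{-1}B)_{ij}=\frac{D_iB_{ij}-a_3B_{ji}}{D_iD_j-a_3^2},\qquad
\tr\cS_\omega\cA^{-1}=\sum_{i,j}\frac{(\gamma_d(\bm e_j^\top\w)^2+V_d)D_i-W_da_3}{D_iD_j-a_3^2}+O\big(d(1+V_d)\big).
\]
The function $r\mapsto\frac1d\sum_iD_i/(D_iD(r)-a_3^2)$ converges uniformly on bounded subsets of $[0,\infty)$. By \eqref{eq:tasks},
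\[
\frac1n\tr\Sigma_\omega Q_{\bar\delta}=\frac1\tau\Big\langle\frac{(\gamma r+V_d)D(r')-W_da_3}{D(r)D(r')-a_3^2}\Big\rangle+o_P(1).
\]
In \eqref{eq:fp} we have $M=\left[\begin{smallmatrix}D(r)&a_3\\a_3&D(r')\end{smallmatrix}\right]$, so the main term equals $1/\bar\delta-1$. This proves (H3).

\subsection{Relating the training objective to the ICL error}\label{sec:value}
Let $\hat F_\pi(t)$ be the minimum over $\vt$, at fixed $t$, of the training loss plus the penalty \eqref{eq:pen} plus $\pi\Err$. We show that $\hat F_\pi(t)\to F_\pi(t)$.

Let $\varphi$ be the minimiser in \eqref{eq:lagrange}. As a candidate take $\bar\bb=0$ and $\bar\Theta=(\varphi(R)+c_dI)/\sqrt d$, where $c_d$ is chosen so that $\tr\bar\Theta=t\beta_d\sqrt d$. The constraint $\langle\varphi\rangle=\beta t$ gives $c_d\to0$. Let $y$ be the residual $\yt-\hat y$ of the candidate. Since $\|\bar\Theta\|=O(d^{-1/2})$, \eqref{eq:moments} shows that $y$ is bounded in every $L^p$ for a pretraining prompt. Shifting $\vt$ by the candidate turns the objective into that of \eqref{eq:value}, plus the constant $\lambda_1\|\bar\Theta\|_F^2+\pi\Ete y^2$, with
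\[
\bc^\top\vt=\lambda_1\langle\bar\Theta,B\rangle-\pi\Ete[y\,\h^\top\vt].
\]

We treat pretraining and test prompts together. For test prompts, read $\bar\delta=\delta_\pi=1$ and $\bar r=1$ below. Let $\bar\bv=\sqrt{\gamma_d}\bar\Theta\w$, so that $\|\bar\bv\|\le Cs$. In every $L^p$,
\[
s\to1,\qquad\hw^\top\bar\bv\to\Phi,\qquad\|\bar\bv\|^2\to\gamma\langle\bar r\varphi^2\rangle .
\]
For pretraining tasks this follows from \eqref{eq:tasks}. For test tasks it follows from $\Var(\w^\top A\w)=2\|A\|_F^2$ for symmetric $A$. Also $\|\bar\Theta\|_F^2=\tr\bar\Theta^2\to\langle\varphi^2\rangle$. Lemma~\ref{lem:pop} therefore gives
\begin{equation}\label{eq:candloss}
\E[\bar\delta y^2]\to\E[\delta_\pi L(\varphi,t)].
\end{equation}

Next let $\vt=(B,\bb)$ be a unit vector, and let $\bv=\sqrt{\gamma_d}B\w+m\bb$. Polarising \eqref{eq:condloss} and using \eqref{eq:bounded}, we get, uniformly in $\vt$,
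\[
-\E[\bar\delta y\,\h^\top\vt]=\E\Big[\bar\delta\Big(\bar\bv^\top\bv+(V_d+W_d)\langle\bar\Theta,B\rangle-\Xi\,\hw^\top\bv\Big)\Big]+o(1),
\]
where $\Xi=\hw^\top\bar\bv+((s-\hw^\top\bar\bv)G-tU_d)G$. The terms containing $\bb$ are $o(1)$, because $\E(\bar\bv^\top\bb)^2+\E(\hw^\top\bb)^2=O(1/d)$. In the other terms, $\E\|B\w\|^2\le C$. By Cauchy--Schwarz we may thus replace $\E[\bar\delta|\w]$ and $\E[\bar\delta\,\Xi|\w]$ by their constant $L^2$ limits, and $\hw$ by $\w/\sqrt d$. The matrix $\E\w\w^\top$ is $R$ for pretraining and $I$ for testing. Comparing with \eqref{eq:grad}, we find
\[
-\E[\bar\delta y\,\h^\top\vt]=\langle B,\psi(R)\rangle/\sqrt d+o(1).
\]
By \eqref{eq:lagrange} and $\tr B=0$,
\[
\bc^\top\vt-\Etr[\bar\delta y\,\h^\top\vt]=\big\langle B,(\psi_{\rm tr}+\bl\varphi+\pi\psi_{\rm test})(R)\big\rangle/\sqrt d+o(1)=o(1).
\]
So Lemma~\ref{lem:ridge} applies, and with \eqref{eq:candloss} it gives $\hat F_\pi(t)\to F_\pi(t)$ in probability.

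Both sides are quadratic polynomials in $t$, so their coefficients converge. The limiting leading coefficient is positive, and hence $\hat F_\pi:=\inf_t\hat F_\pi(t)\to F_\pi$. For either sign of $\pi$ we have $\hat F_\pi\le\hat F_0+\pi\Err(\Gamma^*)$. Thus for small $\pi>0$,
\[
\frac{\hat F_\pi-\hat F_0}{\pi}\le\Err(\Gamma^*)\le\frac{\hat F_0-\hat F_{-\pi}}{\pi}.
\]
Let $d\to\infty$ and then $\pi\to0$. By \eqref{eq:envelope}, $\Err(\Gamma^*)\to e(\bl)$ for every penalty \eqref{eq:pen}. This proves case (i).

\subsection{Vanishing ridge}\label{sec:ridgeless}
Let $\vt^+_*$ be the coordinates of $\Gamma^*$. For each $\epsilon\in(0,1)$ we exhibit an estimator $\vt^+_\epsilon$, with a penalty \eqref{eq:pen} in which $\lambda_1\to\epsilon$, such that
\begin{equation}\label{eq:cont}
\|\vt^+_\epsilon-\vt^+_*\|\le(\sqrt\epsilon+o(1))\,Z_d,\qquad Z_d=O_P(1)\ \text{not depending on }\epsilon .
\end{equation}
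This suffices. By \eqref{eq:bounded}, $\sqrt{\Err}$ is Lipschitz in $\vt^+$, and the error of $\vt_\epsilon^+$ tends to $e(\epsilon)$. Hence $|\sqrt{e(\epsilon)}-\sqrt{e(\epsilon')}|\le C(\sqrt\epsilon+\sqrt{\epsilon'})$. So $e(0^+)$ exists, and \eqref{eq:cont} shows that it is the limit of $\Err(\Gamma^*)$.

\paragraph{Small-ball bounds.} Given a task with $s\ge1/2$, the variable $V_d-W_d$ is a nonnegative Gaussian quadratic form. Its ordered weights satisfy $\nu_i'\ge\nu_{i+1}/4$ by interlacing, since $W_d$ has rank one. Its Laplace transform at $x>0$ is $\prod_i(1+2x\nu_i')^{-1/2}$. In particular (iii) implies $\E[V-W]>0$. Bounding the product by $(1+2x\sum_i\nu_i')^{-1/2}$ and applying Markov's inequality gives, in both cases,
\begin{equation}\label{eq:sb1}
\Prob(V-W<x)\le C\sqrt x .
\end{equation}
In case (iii), group the indices by their residue modulo $11$. Each group has total weight at least $\frac1{11}\sum_{i\ge11}\nu_i'\ge c$, so the Laplace transform is at most $(1+cx)^{-11/2}$. Integrating it against $x^4$ gives, for every pretraining task,
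\begin{equation}\label{eq:neg}
\E[(V_d-W_d)^{-5}|\w]\le C .
\end{equation}

We also claim that in both cases, for some $c_0>0$ and all large $d$,
\begin{equation}\label{eq:sb2}
\Etr\min(|\hat y|,1)\ge c_0\qquad\text{whenever }\|\vt^+\|=1 .
\end{equation}
By Markov's inequality, at least half of the tasks satisfy $\|\Theta\w\|^2+\|\Theta^\top\w\|^2\le C\|\Theta\|_F^2$ and $(\w^\top\bb)^2\le C$. Condition on such a task. Lemma~\ref{lem:pop} and its proof give
\[
\|\hat y-\tilde y\|_2=o(1),\qquad\|\tilde y\|_2\ge c\|\Theta\|_F,\qquad\|\tilde y-(m\q^\top\bb+tU_d)\|_2\le C\|\Theta\|_F .
\]
Since $\hw^\top\bb=o(1)$ and $\E m^2\ge1-o(1)$,
\[
\|m\q^\top\bb+tU_d\|_2^2\ge\|\bb\|^2+(1-\beta_d^2)t^2-o(1)=1-\|\Theta\|_F^2-o(1).
\]
Whether $\|\Theta\|_F$ is small or not, it follows that $\|\hat y\|_2\ge c$. Hypercontractivity and the Paley--Zygmund inequality give $\Prob(|\hat y|\ge c\,|\w)\ge c$, which proves \eqref{eq:sb2}.

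\paragraph{Case (ii).} Let $\hat\Sigma=\frac1n\sum_\mu\h_\mu^+\h_\mu^{+\top}$. We show that $\|\hat\Sigma^{-1}\|=O_P(1)$. Fix $\tau_1\in(1,\tau)$ and split the prompts into batches of sizes $n_1\sim\tau_1d^2$ and $n_2=n-n_1$. Call their sample second moments $\hat\Sigma_1$ and $\hat\Sigma_2$. The first batch leaves only a small set of weak directions, and the second batch covers that set.

Let $\delta$ solve \eqref{eq:fp} with parameters $\tau_1$, $\bl=\epsilon$ and $\pi=0$. Multiplying \eqref{eq:fp} by $\delta$ and averaging gives $1-\E\delta=\frac1{2\tau_1}\langle\tr\E[\delta S]M^{-1}\rangle\le1/\tau_1$. By \eqref{eq:sb1}, for a small fixed $x$,
\begin{equation}\label{eq:gap}
\E[\delta(V-W)]\ge x\big(1-1/\tau_1-C\sqrt x\big)\ge c,\qquad\text{uniformly in }\epsilon .
\end{equation}
Thus $\cA\succeq c$. We use the first claim of Lemma~\ref{lem:ridge} with $\Lambda=\epsilon I$, together with \eqref{eq:nuclear}. Restoring the coordinate $f$ adds at most $1/\epsilon$ to the trace. We obtain
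\[
\limsup_d\frac1n\E\tr(\hat\Sigma_1+\epsilon)^{-1}\le C,\qquad\text{uniformly in }\epsilon .
\]
Let $\mathcal T$ be the set of unit vectors $\bm a$ with $\bm a^\top\hat\Sigma_1\bm a\le\epsilon$. It lies in the ellipsoid $\bm a^\top(\hat\Sigma_1+\epsilon)\bm a\le2\epsilon$. Apply symmetrisation and contraction to the second batch, with $\phi(x)=\min(|x|,1)$. By Cauchy--Schwarz and \eqref{eq:bounded}, for large $d$,
\[
\E\sup_{\bm a\in\mathcal T}\Big|\frac1{n_2}\sum_{\mu>n_1}\phi(\bm a^\top\h^+_\mu)-\Etr\phi(\bm a^\top\h^+)\Big|\le C\Big(\frac{\epsilon}{n_2}\E\tr(\hat\Sigma_1+\epsilon)^{-1}\Big)^{1/2}\le C\sqrt\epsilon .
\]
By \eqref{eq:sb2}, with probability at least $1-C\sqrt\epsilon$ every $\bm a\in\mathcal T$ has $\bm a^\top\hat\Sigma_2\bm a\ge c_0^2/4$. On that event $\hat\Sigma\succeq c\min(\epsilon,c_0^2/4)$. Since $\epsilon$ is arbitrary, $\|\hat\Sigma^{-1}\|=O_P(1)$.

Now take $(\lambda_1,\lambda_2)=(\gamma_d\lambda+\epsilon,\lambda+\epsilon)$. The normal equations give
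\[
\|\vt^+_\epsilon-\vt^+_*\|\le\epsilon\|\hat\Sigma^{-1}\|\,\|\vt^+_*\|,\qquad\|\vt^+_*\|^2\le\|\hat\Sigma^{-1}\|\,\frac1n\sum_\mu(\yt^\mu)^2 ,
\]
and \eqref{eq:cont} follows.

\paragraph{Case (iii).} Take $(\lambda_1,\lambda_2)=(\epsilon,\epsilon/\gamma_d)$, so that $\vt_*^+$ corresponds to $\epsilon=\gamma_d\lambda\to0$. For the rest of this case, multiply the last block of $\h$ by $\sqrt{\gamma_d}$ and divide $\bb$ by the same factor. The penalty becomes $\epsilon(\|\vt\|^2+\beta_d^2t^2)$. Since $\gamma_d\le1$, the bounds \eqref{eq:bounded} and \eqref{eq:moments} remain true, and it suffices to prove \eqref{eq:cont} in the new coordinates.

Let $\cK=(\h_\mu^\top\h_{\mu'}/n)_{\mu,\mu'}$. Let $\Pi_\mu$ project onto the pairs $(B,0)$ with $\tr B=0$ that are orthogonal to every $\h_{\mu'}$ with $\mu'\ne\mu$. It has rank at least $d^2-n$ and is independent of prompt $\mu$. By Lemma~\ref{lem:quad} with large $p$ and a union bound, with probability tending to one,
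\[
\|\Pi_\mu\h_\mu\|^2/n\ge(d^2/n-1)(V_d^\mu-W_d^\mu)-d^{-0.45}\qquad\text{for all }\mu .
\]
By \eqref{eq:neg}, $\min_\mu(V_d^\mu-W_d^\mu)\ge d^{-0.42}$ except with probability $O(nd^{-2.1})=o(1)$. Let $\Omega$ be the intersection of these two events. On $\Omega$ each $\h_\mu$ has positive distance from the span of the others, so $\cK$ is invertible. The square of this distance is $n/(\cK^{-1})_{\mu\mu}$, and hence
\[
(\cK^{-1})_{\mu\mu}\le C/(V_d^\mu-W_d^\mu).
\]

Let $\bm Y\in\R^n$ be either $\bm Y_0=(\yt^\mu)_\mu$ or $\bm f=(f_\mu)_\mu$. By \eqref{eq:moments}, their entries have bounded moments given the task. Let $\vt_{\bm Y}$ be the least-squares fit of least norm to $\bm Y$, and let $\vt_{\bm Y}^{(\mu)}$ be the same fit without prompt $\mu$. On $\Omega$ both fits interpolate, so $\|\vt_{\bm Y}^{(\mu)}\|\le\|\vt_{\bm Y}\|$. Block inversion gives
\[
(\cK^{-1}\bm Y)_\mu=(\cK^{-1})_{\mu\mu}\big(Y_\mu-\h_\mu^\top\vt_{\bm Y}^{(\mu)}\big).
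\]
Put $D_{\bm Y}=\|\cK^{-1}\bm Y\|^2/n$. Then
\[
\E\frac{\bm1_\Omega D_{\bm Y}}{1+\|\vt_{\bm Y}\|^2}\le C\,\E\frac{(Y_1-\h_1^\top\vt_{\bm Y}^{(1)})^2}{(V_d^1-W_d^1)^2(1+\|\vt_{\bm Y}^{(1)}\|^2)}\le C .
\]
For the last bound, condition on the other prompts and on the task of prompt $1$, apply Cauchy--Schwarz with \eqref{eq:neg} and \eqref{eq:moments}, and average over the task. Thus $D_{\bm Y}\le O_P(1)(1+\|\vt_{\bm Y}\|^2)$. On the other hand, $\|\vt_{\bm Y}\|^2=\bm Y^\top\cK^{-1}\bm Y/n\le O_P(1)\sqrt{D_{\bm Y}}$. Together these give $D_{\bm Y}=O_P(1)$ and $\|\vt_{\bm Y}\|=O_P(1)$.

The ridge fit to $\bm Y$ is $\vt_{\bm Y,\epsilon}=\frac1n\sum_\mu((\cK+\epsilon)^{-1}\bm Y)_\mu\h_\mu$. It satisfies
\[
\|\vt_{\bm Y,\epsilon}-\vt_{\bm Y}\|^2=\frac{\epsilon^2}n\bm Y^\top\cK^{-1}(\cK+\epsilon)^{-2}\bm Y\le\frac\epsilon4D_{\bm Y}.
\]
Minimising first over $\vt$ and then over $t$ gives, on $\Omega$ and for $\epsilon\in[0,1]$,
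\[
\vt^+_\epsilon=\big(\vt_{\bm Y_0,\epsilon}-t_\epsilon\vt_{\bm f,\epsilon},\ t_\epsilon\big),\qquad
t_\epsilon=\frac{\bm f^\top(\cK+\epsilon)^{-1}\bm Y_0/n}{\bm f^\top(\cK+\epsilon)^{-1}\bm f/n+\beta_d^2}.
\]
The numerator and denominator are $O_P(1)$, and they are Lipschitz in $\epsilon$ with constant $D_{\bm Y_0}+D_{\bm f}$. By Cauchy--Schwarz, the denominator is at least
\[
\frac{(\|\bm f\|^2/n)^2}{\|\frac1n\sum_\mu f_\mu\h_\mu\|^2+\|\bm f\|^2/n}.
\]
The reciprocal of this quantity is $O_P(1)$. Indeed $\Etr f^2\ge c_0^2$ by \eqref{eq:sb2}, and $\E\|\frac1n\sum_\mu f_\mu\h_\mu\|^2\le\|\Etr f\h\|^2+\Etr[f^2\|\h\|^2]/n\le C$. Therefore $\|\vt^+_\epsilon-\vt^+_0\|\le\sqrt\epsilon\,O_P(1)$ simultaneously for all $\epsilon\in[0,1]$. This gives \eqref{eq:cont} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Proofs of the results in Sections~\ref{sec:eff} and~\ref{sec:query}}\label{app:cor}
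Where a statement does not assume \eqref{eq:limits}, it suffices to prove it along subsequences on which \eqref{eq:limits} holds.

\paragraph{Diffuse kernels.} Put $x=\sigma_1^2/\tr(K^2)$. Then $x^2\le\tr(K^4)/\tr(K^2)^2\le x$, and $\nu_1/(1-\gamma_d)$ is within a factor $1+\rho$ of $x$. Also $\Var V_d=2\sum_i\nu_i^2$. Since $W_d$ is a rank-one form dominated by $V_d$, we have $\E W_d\le\nu_1$. When $\alpha$ is bounded, $\gamma<1$. The kernels are then diffuse if and only if $V$ is constant. In that case $V=1-\gamma$, $W=0$ and $\sum_{i\ge12}\nu_i\to1-\gamma$, so one of (i)--(iii) holds for every $\tau\ne1$.

If $\kt=0$, then $U=0$ and $\beta=1$, and the limiting error of diffuse kernels depends on them only through $\gamma=\lim(1+(1+\rho)d/\ell_{\rm eff})^{-1}$. Moreover $\tr(K^2)\le\sigma_1\ell$ gives $k_2/\ell\le x\to0$, so $\ell_{\rm eff}\to\infty$. Independent prompts of length $\lceil\ell_{\rm eff}\rceil$ are thus diffuse and have the same $\gamma$. This proves Corollary~\ref{cor:eff}(a).

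\paragraph{The formula at $\gamma=0$.} Let $\gamma=0$ and, for now, $\bl>0$. Then $L_{\rm tr}=L_{\rm test}$, and the best $\varphi$ is the constant $\beta t$. Since $\beta_d^2W_d=U_d^2/d$, we have $\beta^2W=0$. Thus $L$ has the form given in Corollary~\ref{cor:query}, with
\[
t=\frac{\E[\delta GU]}{\E[\delta(U^2+\beta^2V)]+\bl\beta^2}.
\]
The matrices $S$ and $S_{\rm test}=\E S$ are diagonal in the basis $(1,\pm1)$. So \eqref{eq:fp} reads $\delta_\pi=1/(1+V_++V_-)$, where $V_\pm=\chi_\pm(V\pm W)$ and
\[
\E[\delta_\pi V_\pm]+\bl\chi_\pm+\pi\E V_\pm=\frac1{2\tau}.
\]
Let $\bm a=\partial_\pi(\log\chi_+,\log\chi_-)^\top$ at $\pi=0$. Differentiating gives $\dot\delta=-\delta^2\bm V^\top\bm a$ and $\bm a/(2\tau)+\E[\dot\delta\bm V]+\E\bm V=0$. Hence
\begin{equation}\label{eq:ddelta}
\dot\delta=\delta^2\bm V^\top\mathsf H^{-1}\E\bm V,\qquad\mathsf H=\frac{I_2}{2\tau}-\E[\delta^2\bm V\bm V^\top]\succeq\E\big[\operatorname{diag}(\delta\bm V)-\delta^2\bm V\bm V^\top\big].
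\end{equation}
When $\E[V-W]>0$, the last matrix is positive definite, because $V_\pm>0$ almost surely by \eqref{eq:sb1} and $\delta(V_++V_-)<1$.

Let $\tau>1$ and $\bl\to0$. By \eqref{eq:gap} with $\tau$ in place of $\tau_1$, the $\chi_\pm$ stay in a compact subset of $(0,\infty)$. Every limit point solves $\E[\delta V_\pm]=1/(2\tau)$. These are the critical-point equations, in the variables $\log\chi_\pm$, of $\E\log(1+V_++V_-)-\frac1{2\tau}\log(\chi_+\chi_-)$. The Hessian of this function is the last matrix in \eqref{eq:ddelta}. So the solution is unique and $\mathsf H$ is invertible there. Dominated convergence gives \eqref{eq:strong}.

If $W=0$, put $\chi=2\chi_+=2\chi_-$. For $\bl>0$ the equations reduce to
\begin{equation}\label{eq:oneblock}
\delta=\frac1{1+\chi V},\qquad\chi\big(\E[\delta V]+\bl\big)=\frac1\tau,\qquad
\dot\delta=\frac{\chi^2\delta^2V}{1/\tau-\E(\chi\delta V)^2}=\frac{\chi\delta^2V}{\E[\delta^2V]+\bl}.
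\end{equation}
Let $\bl\to0$. For $\tau>1$, $\E\dot\delta$ tends to the solution $\chi$ of $\E\delta=1-1/\tau$. For $\tau<1$ we have $\bl\chi\ge1/\tau-1$, so $\chi\to\infty$. Then $\chi\delta V\uparrow1$, and $\E\dot\delta\to\frac\tau{1-\tau}\E V^{-1}$ by monotone convergence.

\paragraph{Independent query.} Here $t=0$ and $G$ is independent of $V$, so $e=(1+\rho)(1+\E\dot\delta)$. This gives \eqref{eq:indep}. Since $\E V=1$, Jensen's inequality gives $\chi\ge1/(\tau-1)$ and $\E V^{-1}\ge1$, with equality only for $V\equiv1$. This proves Corollary~\ref{cor:eff}(b). If $1\ll k_2\ll\ell$, then $1\ll\ell_{\rm eff}\ll d$, so the comparison model has $\gamma=0$ and $V\equiv1$. Part (c) follows.

The power-law kernels are positive semidefinite by P\'olya's criterion, since $(1+x)^{-\theta}$ is convex and decreases to zero. For $\theta<1/2$, we have $\sigma_1\ge\bm1^\top K\bm1/\ell\asymp\ell^{1-\theta}$ and $\tr(K^2)\asymp\ell^{2-2\theta}$. These kernels are not diffuse, and part (c) applies. For $\theta\ge1/2$, bound $\sigma_1$ by the largest row sum. At $\theta=1/2$ this gives $\sigma_1^2=O(\ell)$, while $\tr(K^2)\asymp\ell\log\ell$. For $\theta>1/2$ it gives $\sigma_1^2=o(\ell)$. These kernels are diffuse, and part (a) applies.

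For \eqref{eq:spike} with fixed $A$, condition \eqref{eq:limits} holds, with $V$ an affine function of a $\chi^2_1$ variable. By Theorem~\ref{thm:main}, the difference between the two errors converges to a constant. Suppose this constant vanished for arbitrarily large $A$. A diagonal argument would then give a slowly growing sequence $A_d\to\infty$, with $A_d^2=o(\ell)$, for which the law holds. That sequence has $1\ll k_2\ll\ell$ and is not diffuse, contradicting part (c).

\paragraph{Correlated query.} For diffuse kernels with $\gamma=0$, we have $V=1$, $W=0$, and $\delta$ is constant. If $\tau>1$ or $\beta=0$, then as $\bl\to0$ we get $t\to\E[GU]$ and $\E L\to1+\rho-(\E[GU])^2$. By \eqref{eq:oneblock}, $1+\dot\delta\to\max(\tau,1)/|\tau-1|$. Finally,
\[
(\E[GU_d])^2=\frac{k_0^2}{k_1+\rho k_0+\alpha(\alpha+k_2+\rho)},
\]
which proves \eqref{eq:gain}.

For the exponential kernel with $1\ll\xi\ll\ell$, Riemann sums give $k_2\sim\xi$, $k_0\sim\xi/2$ and $k_1\sim\xi^2/2$, while $\sigma_1\le1+2\xi$. So the kernels are diffuse, $\gamma=\beta=0$ and $(\E[GU])^2=1/2$. This proves \eqref{eq:half}.

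If $\ell/\xi\to T$, realise the noiseless labels as $g_a=g((\ell+1-a)/\xi)$ and $G=g(0)$. The contributions of $\bm\varepsilon$ to \eqref{eq:stats} vanish in $L^2$, and the remaining Riemann sums converge to \eqref{eq:ou} by continuity of $g$. Viewed as a step kernel on $[0,1]^2$, $K$ converges in $L^2$ to $e^{-T|s-s'|}$. The associated operator is strictly positive definite and so has infinite rank. Hence $\sum_{i\ge12}\nu_i$ has a positive limit, and (ii) or (iii) holds for every $\tau\ne1$.\hfill$\square$

\end{document}
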